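# Non-Discriminatory Personalized Pricing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist who knows each buyer's value and cost must offer two protected groups the same distribution of prices at each cost. Suppose that gains from trade are finite, and that the groups' value densities share an interval support, are likelihood-ratio ordered, and cross once. Strack and Yang (2025) found a profit-maximizing rule and showed that all undominated profit-maximizing rules give each group the same surplus at almost every cost. This paper gives a short, self-contained proof of both statements. One piecewise linear multiplier on prices splits the seller's problem into a separate problem for each consumer, which is solved by comparing two numbers. No matching of consumers and no optimal transport theory is needed.

## 1 Introduction

**Motivation.** A fully informed seller would like to charge all consumers their values. If two groups have different value distributions, this gives them different price distributions, which a ban on disparate impact forbids. Strack and Yang (2025) determine what the seller does instead. Typically, the seller excludes low values, extracts high values fully, and leaves rents at intermediate values.

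Their proof converts pricing rules into matchings between the groups and solves the resulting optimal transport problem. It checks a pair of dual potentials on twenty regions of the plane, builds a transport plan, computes its marginals, verifies complementary slackness, and converts the plan back into prices. The statement about surplus then requires an analysis of all optimal plans. Most of this work comes from handling consumers in pairs.

**Results.** This paper proves their main theorem (Theorem 1) by handling consumers one at a time. It also proves their extension to costs at which full extraction is possible (Theorem 2). The assumptions are those of their model and are listed in Section 2.

Imagine that the seller receives a subsidy $\lambda(x)$ for quoting price $x$ to the low-value group, and pays an equal tax for quoting it to the high-value group. These payments cancel under any non-discriminatory rule. We choose $\lambda$ so that, in both groups, the adjusted payoff from a sale is nondecreasing in the price. The seller then needs to compare only two options for each consumer: sell at the consumer's value, or quote a refused price that carries the best transfer. The rule of Strack and Yang always attains the better of the two, so it is optimal.

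The same comparison identifies all optimal rules (Proposition 1). They give the same surplus to the high-value group and exclude the same mass of the low-value group. It is best for the latter group that its lowest values be the ones excluded, which yields the statement about surplus (Proposition 2).

**Related Literature.** The model, the cutoffs, the pricing rule and both theorems are due to Strack and Yang (2025). Propositions 1 and 2 below correspond to parts of their Proposition 7 and its proof. Like them, we obtain the cutoffs from the intermediate value theorem. Our multiplier was found by working backward from their dual potentials (Remark 2), but none of their results is used in the proofs. All comparisons refer to their 2025 text. A revision appeared in May 2026 (Strack and Yang 2026), and I have not examined its proofs.

Replacing a matching problem by transfers that depend on the pair's joint action is the idea behind hedonic equilibrium (Carlier and Ekeland 2010; Chiappori, McCann and Nesheim 2010). Multipliers indexed by the action also appear in regression under demographic parity (Chzhen et al. 2020; Chzhen, Hebiri and Taturyan 2024). The last step of our welfare argument is the bathtub principle (Lieb and Loss 2001, Theorem 1.14), proved here in one line. The contribution of this paper is the explicit multiplier and the short argument it allows.

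Section 2 sets out the model. Section 3 states the theorem and introduces the multiplier, Section 4 treats surplus, and Section 5 covers the remaining costs. The Appendix contains all proofs.

## 2 Model

**Consumer Types.** A consumer has a value $v\ge0$, a cost of service $c\ge0$, a group $\theta\in\{l,h\}$, and an independent uniform index $r$ that lets the seller randomize. Write $\alpha_c=\mathbb P[\theta=h\mid c]\in(0,1)$.

Given $(c,\theta)$, values have distribution $F_{c,\theta}$, density $f_{c,\theta}$, and support $[\underline v_c,\overline v_c]$, where $\overline v_c\le\infty$. The ratio $f_{c,h}/f_{c,l}$ is increasing and crosses one at a single point $v_c^\star$. So that payoffs are finite, we make explicit that each $F_{c,\theta}$ has a finite mean and that $\mathbb E[(v-c)^+]<\infty$.

**Pricing Rules.** A pricing rule is a measurable function $p\ge0$ of $(v,c,\theta,r)$. Its profit and consumer surplus are
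$$
\Pi(p)=\mathbb E[(p-c)\mathbf 1\{p\le v\}],\qquad CS(c,\theta;p)=\mathbb E[(v-p)^+\mid c,\theta].
$$

**Definition 1.** A rule is *non-discriminatory* if, for every $c$, its distributions given $(c,l)$ and given $(c,h)$ coincide. Such a rule is *optimal* if it maximizes $\Pi$ among non-discriminatory rules. It is *undominated* if no non-discriminatory rule weakly raises profit and both groups' average surplus while strictly raising one of the three.

**Notation at a Fixed Cost.** Most of the argument concerns a single cost $c$. We then drop the subscript $c$ and **measure values and prices net of cost**, so they may be negative. Put $\beta=1-\alpha$, and let $\mathbb P_\theta$ and $\mathbb E_\theta$ condition on $(c,\theta)$. Conditional profit and surplus are
$$
\Pi_c(p)=\beta\,\mathbb E_l[p\mathbf 1\{p\le v\}]+\alpha\,\mathbb E_h[p\mathbf 1\{p\le v\}],\qquad CS_\theta(p)=\mathbb E_\theta[(v-p)^+].
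$$
A non-discriminatory rule is *optimal at $c$* if it maximizes $\Pi_c$ among such rules.

Let $\Delta=F_l-F_h$. The likelihood ratio assumption is used only through the following consequence. The continuous function $\Delta$ rises strictly from zero on $[\underline v,v^\star]$, falls strictly to zero on $[v^\star,\overline v]$, and vanishes elsewhere. Its maximum $\Delta(v^\star)$ is the total variation distance between $F_l$ and $F_h$.

Write $\underline\Delta^{-1}$ and $\overline\Delta^{-1}$ for the inverses of the rising and falling branches. Write $F_\theta^{-1}$ for the inverse of $F_\theta$ on its support, so that $F_\theta^{-1}(0)=\underline v$. Densities are zero off the support. We ignore the null set of consumers whose values lie outside $(\underline v,\overline v)$ or exactly at a cutoff.

## 3 Optimal Non-Discriminatory Pricing

### 3.1 Optimal Pricing as Pointwise Maximization

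Fix a cost. For a bounded measurable function $\lambda:\mathbb R\to\mathbb R$, define the adjusted payoffs from quoting price $x$ to value $v$:
$$
L_l(v,x)=\beta x\mathbf 1\{x\le v\}+\lambda(x),\qquad L_h(v,x)=\alpha x\mathbf 1\{x\le v\}-\lambda(x).
$$
Call $p$ *pointwise optimal* if, in each group $\theta$, it almost surely maximizes $L_\theta(v,\cdot)$. The following is the usual Lagrangian sufficiency argument.

**Lemma 1.** *Suppose that some non-discriminatory rule is pointwise optimal. Then a non-discriminatory rule is optimal at $c$ if and only if it is pointwise optimal.*

### 3.2 Profit-Maximizing Pricing Rules

The main case is the one in which few $l$-consumers have values below cost. Section 5 removes this restriction.

**Assumption 1.** At almost every cost, $F_l(0)<\Delta(v^\star)$.

**Lemma 2.** *If $F_l(0)<\Delta(v^\star)$, there are unique cutoffs $\kappa_1\le\kappa_2\le\kappa_3\le\kappa_4<v^\star<\kappa_5$ such that*
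$$
\kappa_1=\beta\kappa_3=\alpha(\kappa_5-\kappa_4),\tag{1}
$$
$$
m:=\Delta(\kappa_5)=\Delta(\kappa_4)=\Delta(\kappa_3)+F_h(\kappa_1),\qquad \kappa_2=F_l^{-1}(m).\tag{2}
$$

By (1), $0<\kappa_1<\kappa_3$. In our notation, the rule of Strack and Yang is
$$
p^\star(v,\theta)=
\begin{cases}
\overline\Delta^{-1}\big(m-F_l(v)\big), & \theta=l,\ v<\kappa_2,\\
F_h^{-1}\big(F_l(v)-\Delta(\kappa_3)\big), & \theta=l,\ \kappa_2<v<\kappa_3,\\
\underline\Delta^{-1}\big(F_h(v)+\Delta(\kappa_3)\big), & \theta=h,\ v<\kappa_1,\\
F_l^{-1}\big(F_h(v)+m\big), & \theta=h,\ \kappa_4<v<\kappa_5,\\
v, & \text{otherwise.}
\end{cases}\tag{3}
$$

**Theorem 1** (Optimal Pricing; Strack and Yang 2025). *In the model of Section 2, under Assumption 1:*

*(i) The rule $p^\star$ is non-discriminatory and optimal.*

*(ii) The rule $p^\star$ is undominated, and every undominated optimal rule $p$ satisfies $CS(c,\theta;p)=CS(c,\theta;p^\star)$ for both groups and almost every $c$.*

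**Remark 1.** Strack and Yang write "for all $c$" in part (ii). This has to be read almost surely, since changing a rule on a null set of costs changes neither profit nor average surplus. Propositions 1 and 2 below apply at each individual cost with $F_l(0)<\Delta(v^\star)$.

### 3.3 The Multiplier

The proof rests on the function
$$
\boxed{\ \lambda(x)=\min\big\{\kappa_1,\ \beta(\kappa_3-x)^++\alpha(x-\kappa_4)^+\big\}.\ }\tag{4}
$$
Its graph is a trough with a flat bottom on $[\kappa_3,\kappa_4]$. Equation (1) says that the two sides reach the height $\kappa_1$ exactly at $0$ and at $\kappa_5$. The adjusted payoffs from a sale at price $x$ are
$$
S_l(x)=\beta x+\lambda(x),\qquad S_h(x)=\alpha x-\lambda(x).
$$
Both are continuous and nondecreasing, as Table 1 shows.

| $x$ | $(-\infty,0]$ | $[0,\kappa_3]$ | $[\kappa_3,\kappa_4]$ | $[\kappa_4,\kappa_5]$ | $[\kappa_5,\infty)$ |
|---|---|---|---|---|---|
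| $\lambda(x)$ | $\kappa_1$ | $\kappa_1-\beta x$ | $0$ | $\alpha(x-\kappa_4)$ | $\kappa_1$ |
| slope of $S_l$ | $\beta$ | $0$ | $\beta$ | $1$ | $\beta$ |
| slope of $S_h$ | $\alpha$ | $1$ | $\alpha$ | $0$ | $\alpha$ |

*Table 1: The multiplier and the payoffs from a sale.*

The table explains the shape of $p^\star$. Consumers who are to be excluded receive the quote with the best transfer: the top of the trough in group $l$, and its bottom in group $h$. Discounts occur only where $S_\theta$ is flat.

**Proposition 1** (All Optimal Rules). *Fix a cost with $F_l(0)<\Delta(v^\star)$. Then $p^\star$ is non-discriminatory and optimal at $c$. A non-discriminatory rule $p$ is optimal at $c$ if and only if, almost surely,*
$$
p\in
\begin{cases}
(0,v]\cup[\kappa_5,\infty), & \theta=l,\ v<\kappa_3,\\
[\kappa_3,\kappa_4], & \theta=h,\ v<\kappa_1,\\
[\kappa_4,v], & \theta=h,\ \kappa_4<v<\kappa_5,\\
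\{v\}, & \text{otherwise,}
\end{cases}\tag{5}
$$
*where $(0,v]$ is empty if $v\le0$.*

**Remark 2** (Relation to the Transport Dual). The maximized payoffs are $\max\{S_l(v),\kappa_1\}$ and $\max\{S_h(v),0\}$. These are the potentials $\phi^\star$ and $\psi^\star$ of Strack and Yang. Since $L_l(v_l,x)+L_h(v_h,x)$ is the profit from quoting $x$ to the pair $(v_l,v_h)$, the inequality that they verify on twenty regions follows at once.

## 4 Welfare Implications

Condition (5) leaves the seller some freedom. The only part of it that affects a group's average surplus is the choice of which $l$-consumers to exclude.

**Proposition 2** (Surplus). *Fix a cost with $F_l(0)<\Delta(v^\star)$. Every rule $p$ that is optimal at $c$ excludes a share $m$ of the $l$-consumers and satisfies*
$$
CS_h(p)=\int_{\kappa_4}^{\kappa_5}\big(\Delta(x)-m\big)\,dx=CS_h(p^\star),\qquad CS_l(p)\le CS_l(p^\star).
$$

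Thus $p^\star$ is weakly better for both groups than any other optimal rule. Theorem 1 follows by integrating Propositions 1 and 2 over costs.

## 5 Extension to General Distributions

Consider a cost with $F_l(0)\ge\Delta(v^\star)$, and put
$$
w=\max\{v^\star,0\},\qquad z=F_l(0)-\Delta(w).
$$
Since $\Delta(0)\le\Delta(w)\le F_l(0)$, we have $0\le z\le F_h(0)$. At such a cost, define
$$
p^\star(v,\theta)=
\begin{cases}
v, & v\ge0,\\
0, & v<0,\ F_\theta(v)<z,\\
\overline\Delta^{-1}\big(F_l(0)-F_l(v)\big), & \theta=l,\ v<0,\ F_l(v)\ge z,\\
\underline\Delta^{-1}\big(F_h(v)-z+\Delta(0)\big), & \theta=h,\ v<0,\ F_h(v)\ge z.
\end{cases}\tag{6}
$$
This formula combines the two rules that Strack and Yang give for $v^\star>0$ and $v^\star\le0$. It extracts all gains from trade, so no multiplier is needed.

**Theorem 2** (General Distributions; Strack and Yang 2025). *In the model of Section 2, define $p^\star$ by (3) at costs with $F_l(0)<\Delta(v^\star)$ and by (6) at all other costs. Then both parts of Theorem 1 hold without Assumption 1.*

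## 6 Conclusion

Non-discrimination constrains the distribution of prices, and placing the multiplier directly on prices removes the need to match consumers. The multiplier (4) reduces optimality to the monotonicity of two piecewise linear functions. The cases of equality then determine the surplus of both groups under every undominated optimal rule.

## Appendix

### A.1 Proof of Main Results

**Proof of Lemma 1.** If $p$ is non-discriminatory, then $\mathbb E_l[\lambda(p)]=\mathbb E_h[\lambda(p)]$. Hence
$$
\Pi_c(p)=\mathbb E_l[L_l(v,p)]+\mathbb E_h[L_h(v,p)],
$$
and all terms are finite. Let $p^\circ$ be non-discriminatory and pointwise optimal. Then $\Pi_c(p^\circ)-\Pi_c(p)$ is the sum of the expectations of the nonnegative variables $L_\theta(v,p^\circ)-L_\theta(v,p)$. It is therefore nonnegative, and it is zero exactly when $p$ is pointwise optimal. ∎

**Proof of Lemma 2.** We have $v^\star>0$, since otherwise $F_l(0)\ge F_l(v^\star)\ge\Delta(v^\star)$.

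The map $y\mapsto y-\underline\Delta^{-1}(\Delta(y))$ is a continuous, strictly increasing bijection from $[v^\star,\infty)$ to $[0,\infty)$. For $t\ge0$, let $y(t)$ be the point where it equals $\beta t/\alpha$. Then $y$ is continuous and strictly increasing, with $y(0)=v^\star$.

In any ordered solution, $t=\kappa_3$ lies in $[t_0,v^\star]$, where $t_0=\max\{\underline v,0\}$. It determines the other cutoffs:
$$
\kappa_1=\beta t,\quad \kappa_5=y(t),\quad m=\Delta(y(t)),\quad \kappa_4=\underline\Delta^{-1}(m),\quad \kappa_2=F_l^{-1}(m).
$$
With these definitions, (1) and (2) reduce to
$$
H(t):=\Delta(t)+F_h(\beta t)-\Delta(y(t))=0.
$$
The function $H$ is continuous and strictly increasing on $[t_0,v^\star]$, and $H(v^\star)>0$. If $t_0=0$, then $H(t_0)=F_l(0)-\Delta(v^\star)<0$. If $t_0=\underline v>0$, then $H(t_0)=-\Delta(y(t_0))\le0$. So $H$ has exactly one root in $[t_0,v^\star]$. This root is positive, which gives $\kappa_4<v^\star<\kappa_5$.

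It remains to order the other cutoffs. Both $\kappa_3$ and $\kappa_4$ lie on the rising branch and $\Delta(\kappa_3)\le m=\Delta(\kappa_4)$, so $\kappa_3\le\kappa_4$. Since $\kappa_1<\kappa_3<v^\star$,
$$
F_l(\kappa_1)=\Delta(\kappa_1)+F_h(\kappa_1)\le m\le\Delta(\kappa_3)+F_h(\kappa_3)=F_l(\kappa_3).
$$
As $m=F_l(\kappa_2)$ and $\kappa_2,\kappa_3\in[\underline v,\overline v)$, this gives $\kappa_1\le\kappa_2\le\kappa_3$. ∎

**Proof of Proposition 1.** Take $\lambda$ from (4).

*Step 1: Pointwise maximizers.* For an $l$-consumer, an accepted price $x\le v$ yields $S_l(x)\le S_l(v)$, and a refused price yields $\lambda(x)\le\kappa_1$. By Table 1, $S_l$ equals $\kappa_1$ on $[0,\kappa_3]$ and is strictly increasing elsewhere.

- If $v>\kappa_3$, then $S_l(v)>\kappa_1$ and the only maximizer is $v$.
- If $v<\kappa_3$, the maximum is $\kappa_1$. The positive prices attaining it are $(0,v]\cup[\kappa_5,\infty)$.

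For an $h$-consumer, an accepted price yields $S_h(x)\le S_h(v)$, and a refused price yields $-\lambda(x)\le0$. The function $S_h$ vanishes at $\kappa_1$, is constant on $[\kappa_4,\kappa_5]$, and is strictly increasing elsewhere.

- If $v<\kappa_1$, then $S_h(v)<0$. The maximizers are the zeros of $\lambda$, namely $[\kappa_3,\kappa_4]$.
- If $v>\kappa_1$, then $S_h(v)>0$. The maximizers are $[\kappa_4,v]$ when $\kappa_4<v<\kappa_5$, and $v$ alone otherwise.

All maximizers in group $h$ are positive. A non-discriminatory, pointwise optimal rule must therefore quote positive prices almost surely in both groups. So a non-discriminatory rule is pointwise optimal if and only if it satisfies (5). By Lemma 1, it now suffices to show that $p^\star$ is non-discriminatory and satisfies (5).

*Step 2: $p^\star$ is non-discriminatory.* We use the quantile transform. If $K$ is absolutely continuous and strictly monotone on an interval $I$, then $K^{-1}$ carries Lebesgue measure on $K(I)$ to the density $|K'|$ on $I$. Indeed, it gives $[x,x']$ the mass $|K(x')-K(x)|$.

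In each of the first four lines of (3), the argument of the inverse is a constant plus or minus the uniform variable $F_\theta(v)$. It therefore carries Lebesgue measure on its range. Reading the ranges from (2) gives the following contributions to the groups' price distributions.

| Consumers | Range of the argument | Price density contributed |
|---|---|---|
| $l$, $v<\kappa_2$ | $(0,\Delta(\kappa_5))$ | $f_h-f_l$ on $(\kappa_5,\infty)$ |
| $l$, $\kappa_2<v<\kappa_3$ | $(F_h(\kappa_1),F_h(\kappa_3))$ | $f_h$ on $(\kappa_1,\kappa_3)$ |
| $h$, $v<\kappa_1$ | $(\Delta(\kappa_3),\Delta(\kappa_4))$ | $f_l-f_h$ on $(\kappa_3,\kappa_4)$ |
| $h$, $\kappa_4<v<\kappa_5$ | $(F_l(\kappa_4),F_l(\kappa_5))$ | $f_l$ on $(\kappa_4,\kappa_5)$ |

A row with an empty range contributes zero mass. Consumers who are charged their values add $f_l$ on $(\kappa_3,\infty)$ in group $l$, and $f_h$ on $(\kappa_1,\kappa_4)\cup(\kappa_5,\infty)$ in group $h$. In either group, the total price density is
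$$
f_h\ \text{ on }(\kappa_1,\kappa_3),\qquad f_l\ \text{ on }(\kappa_3,\kappa_5),\qquad f_h\ \text{ on }(\kappa_5,\infty).
$$

*Step 3: $p^\star$ satisfies (5).* Given the price ranges in the table, we need only check that $p^\star\le v$ in the second and fourth rows. In the second row, this says $F_l(v)-\Delta(\kappa_3)\le F_h(v)$, or $\Delta(v)\le\Delta(\kappa_3)$. That holds because $v<\kappa_3<v^\star$. In the fourth row, it says $F_h(v)+m\le F_l(v)$, or $\Delta(v)\ge m$. That holds because $\Delta$ is single-peaked and equals $m$ at $\kappa_4$ and $\kappa_5$. ∎

**Proof of Proposition 2.** By Proposition 1, $p$ satisfies (5). The identities between random variables below hold almost surely.

*Excluded mass.* An $h$-consumer has $p\ge\kappa_5$ exactly when $v\ge\kappa_5$. An $l$-consumer has $p\ge\kappa_5$ exactly when $v\ge\kappa_5$ or $p>v$, and these two events are disjoint. Non-discrimination gives
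$$
1-F_h(\kappa_5)=1-F_l(\kappa_5)+\mathbb P_l[p>v],
$$
so $\mathbb P_l[p>v]=m$.

*Surplus of group $h$.* Let $g(x)$ be the point of $[\kappa_4,\kappa_5]$ nearest to $x$. By (5),
$$
\begin{aligned}
(v-p)^+&=g(v)-g(p) &&\text{in group }h,\\
g(p)&=g(v)+(\kappa_5-\kappa_4)\mathbf 1\{p>v\} &&\text{in group }l.
\end{aligned}
$$
Non-discrimination gives $\mathbb E_h[g(p)]=\mathbb E_l[g(p)]$. Since $\mathbb E_\theta[g(v)]=\kappa_5-\int_{\kappa_4}^{\kappa_5}F_\theta(x)\,dx$, we obtain
$$
CS_h(p)=\mathbb E_h[g(v)]-\mathbb E_l[g(v)]-(\kappa_5-\kappa_4)m=\int_{\kappa_4}^{\kappa_5}\big(\Delta(x)-m\big)\,dx.
$$
This applies to $p^\star$ as well.

*Surplus of group $l$.* Profit and consumer surplus add up to the realized gains from trade. By (5), the $h$-consumers who buy are those with $v>\kappa_1$. Thus
$$
\Pi_c(p)+\alpha\,CS_h(p)+\beta\,CS_l(p)=\alpha\,\mathbb E_h[v\mathbf 1\{v>\kappa_1\}]+\beta\,\mathbb E_l[v\mathbf 1\{v\ge p\}].
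$$
Only the last term on each side can differ between $p$ and $p^\star$. Under $p^\star$, the $l$-consumers who buy are those with $v>\kappa_2$. Therefore
$$
\begin{aligned}
CS_l(p^\star)-CS_l(p)&=\mathbb E_l\big[v\,(\mathbf 1\{v>\kappa_2\}-\mathbf 1\{v\ge p\})\big]\\
&=\mathbb E_l\big[(v-\kappa_2)(\mathbf 1\{v>\kappa_2\}-\mathbf 1\{v\ge p\})\big]\ \ge\ 0.
\end{aligned}
$$
The second equality holds because both indicators have mean $1-m$. The inequality holds because the last integrand is nonnegative. ∎

**Proof of Theorem 1.** The rule $p^\star$ is jointly measurable in $(v,c,\theta)$. Indeed, it is built from the conditional distribution functions by taking the unique maximizer of a continuous function and inverting continuous, strictly monotone functions. These operations preserve measurable dependence on $c$.

By Proposition 1, $p^\star$ is non-discriminatory, and $\Pi_c(p)\le\Pi_c(p^\star)$ at almost every cost for any non-discriminatory $p$. (On the null set of costs exempted by Assumption 1, set price equal to cost.) Integrating over $c$ proves (i).

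Now let $p$ be optimal. Since $\Pi(p^\star)$ is finite, $p$ is optimal at almost every cost. Proposition 2 gives
$$
CS(c,\theta;p)\le CS(c,\theta;p^\star)\quad\text{for both groups and almost every }c.\tag{A.1}
$$
Both sides are integrable, because gains from trade are finite. If (A.1) were strict for some group on a set of costs of positive probability, $p^\star$ would dominate $p$. So equality holds almost everywhere when $p$ is undominated. Finally, a rule dominating $p^\star$ would be optimal and would give some group a strictly higher average surplus, contradicting (A.1). This proves (ii). ∎

### A.2 Proof for the Extension

**Proof of Theorem 2.** Fix a cost with $F_l(0)\ge\Delta(v^\star)$. In the last two lines of (6), the arguments range over $(0,\Delta(w))$ and $(\Delta(0),\Delta(w))$, up to endpoints. By the quantile transform, these lines contribute the density $f_h-f_l$ on $(w,\infty)$ in group $l$, and $f_l-f_h$ on $(0,w)$ in group $h$. Adding the first two lines, both groups face an atom of mass $z$ at zero, the density $f_l$ on $(0,w)$, and the density $f_h$ on $(w,\infty)$. So $p^\star$ is non-discriminatory at this cost.

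Every rule satisfies $p\mathbf 1\{p\le v\}\le v^+$. The rule $p^\star$ attains this bound, since its prices are nonnegative and equal $v$ when $v\ge0$. Hence $p^\star$ is optimal at $c$, and every rule that is optimal at $c$ attains the bound almost surely. The bound is strict whenever $p<v$, so every such rule gives both groups zero surplus.

Combining this with Propositions 1 and 2, at every cost $p^\star$ is non-discriminatory, optimal, and weakly best for both groups among the rules optimal at that cost. The integration over costs in the proof of Theorem 1 now applies unchanged. ∎
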